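\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{coro}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hk}{\hat h_{\mathrm{w}k\mathrm{NN}}}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\begin{center}
{\bf\Large Sharp Error Exponents for Semi-supervised\\[3pt] Classification via the Fermat Distance}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Unlabeled points on a $d$-dimensional manifold can be used to learn the power-$\alpha$ Fermat distance, which can then be used to classify. With $n_\ell$ labels among $n$ points, Tan and Zang (2026) bounded the excess risk within clusters of the resulting weighted $k$-nearest neighbors (NN) classifier by $\exp(-Cn_\ell/\log n_\ell)+\exp(-\theta n^{\gamma})$, where $\gamma<1/\{\alpha(d+2\alpha)\}$. We replace this bound by matching upper and lower bounds. First, the minimax risk equals $\exp[-\{I(f)+o(1)\}n_\ell]$ for an explicit functional $I(f)$ of the covariate density. A log-odds vote attains this exponent without knowing $f$ whenever $n/n_\ell\to\infty$, and otherwise no classifier attains it for all $f$. Second, with $k$ a small multiple of $n_\ell$ and sufficiently flat weights, the weighted $k$-NN classifier has risk $\exp\{-\Theta(\min(n_\ell,n^{1/d}))\}$. It therefore reaches the minimax order exactly when $n\gtrsim n_\ell^d$. Its upper bound requires no smoothness of the density and also holds on sparse graphs.
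\end{abstract}
\textbf{Key words}: clusters; first-passage percolation; large deviations; metric learning; minimax rates.

\section{Introduction}

In many classification problems covariates are cheap and labels are expensive. If the covariates lie on a low-dimensional manifold and the label is stable on regions of high density, it is natural to learn a density-sensitive metric from all covariates and then let the labeled points vote. \citet{TanZang} carried out this program with the Fermat distance. Their Theorem~3 bounds the expected excess risk within clusters of a weighted $k$-NN classifier by
\begin{equation}\label{eq_old}
\exp(-Cn_\ell/\log n_\ell)+\exp\big(-\theta n^{\frac{1-\lambda}{d+2\alpha}}\big),\qquad \lambda\in\big((\alpha-1)/\alpha,1\big).
\end{equation}
Their minimax lower bound is $C_1\exp(-C_2n_\ell)$ with unspecified constants.

These bounds identify neither the optimal exponent nor the amount of unlabeled data needed to reach it. For example, when $d=2$ and $\alpha=4$, the power of $n$ in \eqref{eq_old} is below $1/40$, so the second term is negligible only when $n$ is roughly $n_\ell^{40}$ or larger. We settle both questions. Our contributions are as follows.
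\begin{itemize}
\item We find the minimax exponent $I(f)$, including its constant (Theorems~\ref{th_low} and~\ref{th_vote}). For each $\epsilon>0$, a log-odds vote based on a smoothed estimate of the Fermat distance has risk at most $\exp[-\{I(f)-\epsilon\}n_\ell]+C_\epsilon\exp(-c_\epsilon n)$. Both exponents of \eqref{eq_old} become linear.
\item We show that unlabeled data are needed for this. One classifier can attain $I(f)$ for every density if and only if the ratio of unlabeled to labeled points diverges (Theorem~\ref{th_wall} and Corollary~\ref{co_exact}).
\item For the classifier of \citet{TanZang} itself, suitably tuned, we remove the logarithm and raise the power of $n$ to $1/d$, for every $\alpha>1$ (Theorem~\ref{th_knn}). This also covers the sparse graph of their experiments, whose analysis they left open. A matching lower bound shows that $1/d$ cannot be improved (Theorem~\ref{th_knnlow}).
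\end{itemize}
In the example above, order $n_\ell^2$ points are thus necessary and sufficient for the weighted $k$-NN classifier, while any $n\gg n_\ell$ suffices for the log-odds vote.

Section~\ref{sc_rel} reviews earlier results. Section~\ref{sc_model} gives the model and the minimax lower bounds, Section~\ref{sc_class} defines the classifiers, and Section~\ref{sc_up} bounds their risks. Section~\ref{sc_dis} lists what remains open. All proofs are in the Supplementary Material, which follows the references.

\subsection{Related Work}\label{sc_rel}
The risk within clusters was introduced by \citet{Rigollet}. Besides \citet{TanZang}, the closest work is \citet{TanJianZang} on functional data, where the exponents of \eqref{eq_old} appear again. Rates $\exp(-cn_\ell)$ with a non-sharp constant are classical for supervised rules under a hard margin \citep{AT,CD}, so this order alone is not our contribution. \citet{CC} found an exact exponent for identifiable mixtures with infinitely many unlabeled points. \citet{Kor} found exact large-deviation minimax constants in Gaussian Lipschitz regression, and our cone-shaped alternatives follow that line of work. Log-odds weights are the classical optimal voting weights \citep{NP}. The idea of separating supervised from semi-supervised learning by thin gaps is due to \citet{SNZ}; see also \citet{ASW}.

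The sample Fermat distance is a passage time in Euclidean first-passage percolation \citep{HN}. Its convergence on manifolds was proved by \citet{Hwang}, \citet{GJS} and \citet{Fern}, and was extended to path-dependent costs by \citet{Gallo}. The second term of \eqref{eq_old} comes from the uniform deviation bound of \citet{Fern}. Our analysis of the $k$-NN classifier uses no such bound. It controls the order in which the sample points are reached. We borrow three ideas from percolation. One fast path suffices for a lower deviation, whereas many disjoint paths make an upper deviation costly \citep{Kesten}. Passage times have stretched exponential upper tails \citep{HN}. Heavy upper tails are produced near the endpoints \citep{CN}.

Plug-in estimation of density-based distances goes back to \citet{SO}, and the graph approximation behind it to \citet{Bern}. See \citet{Taupin} for refined error bounds. Proposition~\ref{pr_smooth} is a routine version of these results, included for completeness.

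\section{Model and Lower Bound}\label{sc_model}

\subsection{Model and Data}
Let $\M\subset\mathbb{R}^D$ be a compact connected smooth submanifold without boundary, of dimension $d\ge2$. Write $\|\cdot\|$ for the Euclidean norm, $d_\M$ for the geodesic distance, and $B(x,r)=\{z\in\M:\|z-x\|\le r\}$. The covariate $X$ has law $P_X$, with a continuous density $f$ on $\M$ satisfying $0<f_{\min}\le f\le f_{\max}$. The label is $Y\in\{0,1\}$, and we put $\eta(x)=P(Y=1\mid X=x)$ and $s=2\eta-1$.

The data are $n_\ell$ independent pairs $(X_i,Y_i)$, $i\le n_\ell$, and $n_u\ge0$ further independent covariates. We set $n=n_\ell+n_u$, call $X_1,\dots,X_n$ the sample points, and write $P_n$ for the law of the data.

Fix $\alpha>1$. In the normalization of \citet{TanZang}, the Fermat distance is
\[
d_f(x,z)=\inf_\gamma\Big[\mu\int_0^1 \|\gamma'(t)\|\,f\{\gamma(t)\}^{-(\alpha-1)/d}\,dt\Big]^{1/\alpha},
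\]
where $\gamma$ ranges over piecewise smooth paths in $\M$ from $x$ to $z$, and $\mu=\mu_{\alpha,d}>0$ is the percolation constant. Both $d_f^\alpha$ and $d_f$ are metrics, and $d_f(x,z)^\alpha\asymp\|x-z\|$.

\subsection{Assumptions and Lower Bound}
Fix $\kappa>0$, $\epsilon_0\in(0,1)$ and $L>0$. The following definition and assumptions are those of \citet{TanZang}.

\begin{defi}[Cluster]
A cluster is a closed set $T\subset\{f\ge\kappa\}$ that contains the optimal Fermat path between any two of its points.
\end{defi}

Let $\T$ be a union of finitely many disjoint clusters.
\begin{itemize}
\item[(A1)] (Cluster Assumption) $\inf_{x\in\T}|s(x)|>\epsilon_0$.
\item[(A2)] (Lipschitz Condition) $|\eta(x)-\eta(z)|\le Ld_f(x,z)$ for all $x,z\in\M$.
\end{itemize}

\begin{rem}\label{rm_mass}
\citet{TanZang} also assume that $P\{d_f(X,x)\le t\}\ge Cf(x)t^d$ for small $t$. Since $d_f^\alpha\asymp\|\cdot\|$, this probability has order $t^{\alpha d}$. The assumption therefore fails as written when $\alpha>1$, and it holds automatically with $\alpha d$ in place of $d$. We do not impose it.
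\end{rem}

With $h^*=\one\{s>0\}$, the expected excess risk within clusters of a classifier $\hat h$ is
\begin{equation}\label{eq_risk}
\Ex(\hat h)=\int_\T|s(x)|\,P_n\{\hat h(x)\ne h^*(x)\}\,dP_X(x).
\end{equation}
Both $\eta$ and the clusters are unknown. We let $\Ex_f(\hat h)$ be the supremum of \eqref{eq_risk} over all pairs $(\eta,\T)$ satisfying (A1) and (A2) for the density $f$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\M,\alpha,\kappa,\epsilon_0,L,f_{\min},f_{\max}$.

For $\max f\ge\kappa$, define $g_x(z)=\{\epsilon_0-2Ld_f(x,z)\}_+$ and
\begin{equation}\label{eq_I}
I_f(x)=-\log\int_\M\sqrt{1-g_x(z)^2}\,dP_X(z),\qquad I(f)=\min_{x:\,f(x)\ge\kappa}I_f(x)>0 .
\end{equation}
Here $g_x(z)$ is the margin that the assumptions force at $z$ when $x$ lies in a cluster.

Call $f$ \emph{regular} if it is smooth and $\{f\ge\kappa\}$ is the closure of the nonempty set $\{f>\kappa\}$. A smooth $f$ is regular for all but countably many $\kappa<\max f$, because each exception is a local maximum value.

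\begin{theo}\label{th_low}
Let $f$ be regular. As $n_\ell\to\infty$, uniformly in $n_u\ge0$,
\[
\inf_{\hat h}\Ex_f(\hat h)\ge\exp[-\{I(f)+o(1)\}n_\ell],
\]
where the infimum includes classifiers that know $\M$ and $f$.
\end{theo}

When $f$ is unknown there is a second obstruction, which involves the pooled sample size.

\begin{theo}\label{th_wall}
There is $I_0>0$, depending only on $\M,\alpha,\kappa,\epsilon_0,L$, with the following property. For every $\epsilon>0$ there are smooth positive densities $f_+,f_-$ with $I(f_\pm)\ge I_0$, and a constant $c_\epsilon>0$, such that for all $n_\ell$ and $n_u$,
\[
\inf_{\hat h}\max\{\Ex_{f_+}(\hat h),\Ex_{f_-}(\hat h)\}\ge c_\epsilon\exp(-\epsilon n).
\]
\end{theo}

Both theorems are proved in Section~\ref{sA}.

\section{Semi-supervised Classification}\label{sc_class}

\subsection{Estimation of Fermat Distance}
Put $N=n^{1/d}$. For $x,z\in\M$, the sample Fermat distance $\hat d$ is defined by
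\begin{equation}\label{eq_S}
S(x,z)=\min\sum_{j=1}^m\big(N\|p_j-p_{j-1}\|\big)^\alpha,\qquad \hat d(x,z)=\{S(x,z)/N\}^{1/\alpha}.
\end{equation}
The minimum is over paths $x=p_0,\dots,p_m=z$ whose interior vertices are sample points. Note that $S(x,z)\le S(x,y)+S(y,z)$ whenever $y$ is a sample point.

Formula \eqref{eq_S} uses the complete graph. By a \emph{$k_G$-NN supergraph} we mean a graph on $\{x,X_1,\dots,X_n\}$ in which every vertex is adjacent to its $k_G$ nearest other sample points in Euclidean distance. The paths in \eqref{eq_S} may be restricted to such a graph. The experiments of \citet{TanZang} use one with $k_G\approx n^{1/2}/2$.

We also use a smoothed estimate with bandwidth $b>0$. Let $v_d$ be the volume of the unit ball of $\mathbb{R}^d$, and set
\[
\check f(u)=\frac{\#\{i\le n:\|X_i-u\|\le b\}}{nv_db^d},\qquad
\check d(x,X_i)=\min\Big[\mu\sum_{j=1}^m\frac{\|p_j-p_{j-1}\|}{\check f(p_j)^{(\alpha-1)/d}}\Big]^{1/\alpha}.
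\]
This minimum is over paths from $x$ to $X_i$ through sample points with all steps of length at most $b$. It is $\infty$ if there is no such path.

\subsection{Weighted $k$-NN Classifier}
Given $x$, order the labeled points by $\hat d(x,\cdot)$, breaking ties by index. The classifier of \citet{TanZang} is
\[
\hk(x)=\one\Big\{\sum_{i=1}^kW_i(2Y_{(i)}-1)>0\Big\},\qquad W_i=\exp\{-\hat d(x,X_{(i)})/\sigma\}.
\]
Here $\sigma\in(0,\infty]$, and $\sigma=\infty$ gives the unweighted rule.

\subsection{Log-odds Classifier}
We let every labeled point vote, with a weight proportional to the log-odds that the assumptions guarantee at its distance from $x$:
\[
\check h(x)=\one\Big\{\sum_{i=1}^{n_\ell}(2Y_i-1)\artanh\big[\{\epsilon_0-2L\check d(x,X_i)\}_+\big]>0\Big\}.
\]
Its oracle version $\tilde h$ uses $d_f$ in place of $\check d$. The classifier $\check h$ uses the constants $\epsilon_0,L,\alpha,d,\mu$. It does not use $\M$, $f$, $\kappa$ or the clusters.

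\section{Upper Bounds}\label{sc_up}
We begin with the log-odds classifier. Let $\mathcal F$ be an equicontinuous family of densities with common bounds $f_{\min},f_{\max}$ and with $\max f\ge\kappa$. It may consist of a single density.

\begin{prop}\label{pr_smooth}
For each $\epsilon>0$ there are $b_\epsilon,c_\epsilon,C_\epsilon>0$, depending also on $\mathcal F$, such that for all $f\in\mathcal F$, $x\in\M$, $b\le b_\epsilon$ and $n$,
\[
P_n\Big\{\max_{i\le n}|\check d(x,X_i)-d_f(x,X_i)|>\epsilon\Big\}\le C_\epsilon n\exp(-c_\epsilon nb^d).
\]
\end{prop}

\begin{theo}\label{th_vote}
The oracle satisfies $\Ex_f(\tilde h)\le\exp\{-I(f)n_\ell\}$ for all $n_\ell$. For each $\epsilon>0$ there are $b_\epsilon,c_\epsilon,C_\epsilon>0$, depending also on $\mathcal F$, such that for all $f\in\mathcal F$, $b\le b_\epsilon$, $n_\ell\ge1$ and $n_u\ge0$,
\[
\Ex_f(\check h)\le\exp[-\{I(f)-\epsilon\}n_\ell]+C_\epsilon n\exp(-c_\epsilon nb^d).
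\]
\end{theo}

The proofs are in Section~\ref{sB}. Together with the lower bounds, they give the exact exponent and the exact requirement on the unlabeled sample.

\begin{coro}\label{co_exact}
Let $n_u$ depend on $n_\ell$, and let $n_\ell\to\infty$.
\begin{itemize}
\item[(i)] If $n_u/n_\ell\to\infty$ and $b=(n_\ell/n)^{1/(2d)}$, then for every regular $f$,
\[
\lim n_\ell^{-1}\log\Ex_f(\check h)=\lim n_\ell^{-1}\log\inf_{\hat h}\Ex_f(\hat h)=-I(f).
\]
\item[(ii)] There is a single sequence of classifiers with $\limsup n_\ell^{-1}\log\Ex_f(\hat h)\le-I(f)$ for every smooth positive $f$ with $\max f\ge\kappa$ if and only if $n_u/n_\ell\to\infty$.
\end{itemize}
\end{coro}

We turn to the weighted $k$-NN classifier. The main step is to show that a sample Fermat ball collects many points before it travels far.

\begin{prop}\label{pr_loc}
There are $r_\M\in(0,1]$ and $c_0>0$ such that the following holds for all $x\in\M$, $0<r\le r_\M$ and $n$. With probability at least $1-C\exp(-crn^{1/d})$,
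\[
\#\Big\{i\le n:\ S(x,X_i)<\inf_{z\in\M,\ \|z-x\|\ge r}S(x,z)\Big\}\ge c_0r^dn .
\]
\end{prop}

The proof is in Section~\ref{sC}. When $\alpha>d$, this cannot be deduced from concentration of $\hat d$ around $d_f$. Indeed, an empty ball around $x$, of probability $\exp\{-O(n^{1/\alpha})\}$, already changes $\hat d(x,\cdot)$ by a constant. Such a hole delays all paths from $x$, and the proof is arranged so that this common delay cancels.

\begin{theo}\label{th_knn}
There is $\rho_0>0$ such that for all $n_u\ge0$, $1\le k\le\rho_0n_\ell$ and $\sigma\in(0,\infty]$, with $\bar\sigma=\min(\sigma,1)$,
\[
\Ex_f(\hk)\le C\exp\Big[-c\min\big\{k,\ \bar\sigma^{\alpha d}n_\ell,\ \bar\sigma^{\alpha}n^{1/d},\ \sigma^dn^{1/\alpha}\big\}\Big].
\]
This holds on the complete graph and on every $k_G$-NN supergraph with $k_G\ge n^{1/d}/4$.
\end{theo}

The proof is in Section~\ref{sD}. The constants, including $\rho_0$, depend on $f$ only through $f_{\min}$ and $f_{\max}$. The power $\alpha d$ of $\bar\sigma$ is the mass exponent of Remark~\ref{rm_mass}, and it is the reason we keep $\sigma$ away from zero below. The next result shows that both powers of $n$ are genuine, for essentially every distribution in the model.

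\begin{theo}\label{th_knnlow}
Fix a distribution satisfying (A1) and (A2) for which $P_X(\T)>0$, $0<\eta<1$, and $s$ takes both signs. There are $\rho_1,c,C>0$, depending on this distribution, such that on the complete graph, for all $n_u\ge0$, $1\le k\le\rho_1n_\ell$ and $\sigma\in(0,\infty]$,
\[
\Ex(\hk)\ge c\exp\Big[-C\min\big\{k,\ \xi^{-C}n^{1/d},\ \log n+\sigma^dn^{1/\alpha}\log^d(2k)\big\}\Big],
\]
where $\xi=\min(k/n_\ell,\sigma)$.
\end{theo}

The proof is in Section~\ref{sE}. The middle term arises because order $n^{1/d}$ points can form a shortcut that leads most of the $k$ neighbors into the other class. Comparing the two theorems gives the exact order.

\begin{coro}\label{co_knn}
In the setting of Theorem~\ref{th_knnlow}, fix $0<\rho\le\min(\rho_0,\rho_1)$. Let $k=\lfloor\rho n_\ell\rfloor$ and $\sigma\ge\max\{1,n^{(1/d-1/\alpha)/d}\}$. Then for all large $n_\ell$, uniformly in $n_u\ge0$,
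\[
-\log\Ex(\hk)\asymp\min(n_\ell,n^{1/d}).
\]
The same holds for any fixed $\sigma<\infty$ if $\alpha\le d$. For fixed $\sigma<\infty$ and $\alpha>d$, the order is $\min(n_\ell,n^{1/\alpha})$ up to a factor $\log^dn_\ell$.
\end{coro}

A smaller $k$ cannot restore the minimax order. If $\sigma$ is bounded away from zero, Theorem~\ref{th_knnlow} shows that a risk of $\exp(-cn_\ell)$ forces first $k\gtrsim n_\ell$ and then $n\gtrsim n_\ell^d$.

\section{Discussion}\label{sc_dis}
How many unlabeled points are needed depends on how the Fermat distance is estimated. The sample Fermat distance can be misled by a chain of $n^{1/d}$ points. The smoothed distance can be misled only by a deviation involving order $nb^d$ points. This accounts for the two thresholds $n\gtrsim n_\ell^d$ and $n\gg n_\ell$. Our results concern large deviations, and they do not rank the classifiers at moderate sample sizes.

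We have not identified the constant in Corollary~\ref{co_knn}, or closed its logarithmic gap for fixed $\sigma$ and $\alpha>d$. Graphs with $k_G\ll n^{1/d}$, adaptation to unknown $(\epsilon_0,L)$, and the multidimensional scaling classifiers of \citet{TanZang} also remain open.

\appendix
\begin{center}{\bf\Large Supplementary Material}\end{center}

We use the following standard consequences of the smoothness and compactness of $\M$.
\begin{itemize}
\item[(G1)] $c\min(r,1)^d\le\vol B(x,r)\le Cr^d$, and $\vol B(x,r)/(v_dr^d)\to1$ uniformly as $r\to0$.
\item[(G2)] $1\le d_\M(x,z)/\|x-z\|\le C$, and the ratio tends to $1$ uniformly as $\|x-z\|\to0$.
\item[(G3)] There is $r_\M\in(0,1]$ such that every $x$ has a chart $\phi(v)=x+v+\psi(v)$ whose image contains $B(x,r_\M)$. It is defined for $\|v\|\le2\sqrt d\,r_\M$ in the tangent space, which we identify with $\mathbb{R}^d$. The map $\psi$ takes values in the normal space, $\psi(0)=0$ and $\|D\psi\|\le1/4$.
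\end{itemize}

\section{Proofs of Theorems~\ref{th_low} and~\ref{th_wall}}\label{sA}
If $f$ is smooth, then $d_f^\alpha$ is the distance of a smooth Riemannian metric. By \citet{Wh}, any two points of a sufficiently small closed ball are joined by a unique minimizing geodesic, and it stays in the ball. Hence all small closed Fermat balls around a point with $f>\kappa$ are clusters.

Suppose two models with densities $f_\pm$ share a cluster $T$, on which $s_+>\epsilon_0$ and $s_-<-\epsilon_0$. Adding their risks \eqref{eq_risk} gives, for every classifier,
\begin{equation}\label{eq_two}
\Ex_{f_+}(\hat h)+\Ex_{f_-}(\hat h)\ge\epsilon_0\int_T\min(f_+,f_-)\,d\!\vol\ \int\min(dP_n^+,dP_n^-).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th_low}]
Take $x_0$ with $f(x_0)>\kappa$ and $\epsilon_1\in(\epsilon_0,1)$. Let $g=\{\epsilon_1-2Ld_f(x_0,\cdot)\}_+$, $f_\pm=f$ and $s_\pm=\pm g$. Both models satisfy (A2), and both satisfy (A1) on a small ball $T$ around $x_0$.

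The unlabeled sample has the same law in the two models, so it does not affect the last integral in \eqref{eq_two}. Let $p_\pm$ be the densities of one labeled pair. Their ratio is bounded above and below. By the theorem of \citet{Ch},
\[
\frac1{n_\ell}\log\int\min(dP_n^+,dP_n^-)\longrightarrow\log\min_{0\le t\le1}\int p_+^tp_-^{1-t}.
\]
The integral on the right is convex in $t$. Exchanging the labels shows that it is symmetric about $t=1/2$. Its minimum is therefore $\int\sqrt{p_+p_-}=\int\sqrt{1-g^2}\,dP_X$.

Letting $\epsilon_1\downarrow\epsilon_0$ gives the bound with $I_f(x_0)$. Since $I_f$ is continuous and $f$ is regular, the infimum of $I_f(x_0)$ over $\{f>\kappa\}$ is $I(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_wall}]
Fix a smooth positive density $f_*$ and a point $x_0$ with $f_*(x_0)>\kappa$. Put $\varrho=d_\M(x_0,\cdot)$. Fix $r>0$ such that $2r$ is below the injectivity radius and $f_*>\kappa$ on $\{\varrho\le2r\}$. Constants in this proof may depend on $f_*$ and $r$, but not on the small parameters $\delta\le r/8$ and $\beta$.

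Let $\chi$ be smooth, even and nondecreasing on $[0,\infty)$, with $\chi=\beta$ on $[-1/2,1/2]$ and $\chi=1$ outside $(-1,1)$. Fix $\epsilon_1\in(\epsilon_0,1)$. With $r_\pm=r\pm2\delta$, set
\[
\chi_\pm=\chi\Big(\frac{\varrho-r_\pm}{\delta}\Big),\qquad f_\pm=\frac{f_*\chi_\pm}{Z_\pm},\qquad
s_\pm=\epsilon_1\max\Big\{-1,\min\Big(1,\frac{2(r_\pm-\varrho)}{\delta}\Big)\Big\}.
\]
The normalizing constants $Z_\pm$ lie in $[1/2,1]$ when $\delta$ is small.

\emph{The assumptions hold.} Let $a=|s_\pm(x)-s_\pm(z)|\le2$. Any path from $x$ to $z$ has length at least $\delta a/2$ inside $\{|\varrho-r_\pm|\le\delta/2\}$, where $f_\pm\le C\beta$. Hence
\[
d_{f_\pm}(x,z)^\alpha\ge c\beta^{-(\alpha-1)/d}\delta a\ge c'\beta^{-(\alpha-1)/d}\delta a^\alpha .
\]
So (A2) holds once $\beta$ is small enough, given $\delta$. On $\{|\varrho-r|<\delta\}$ we have $s_\pm=\pm\epsilon_1$, and $f_+,f_-$ are proportional and exceed $\kappa$. A small Fermat ball $T$ centered on $\{\varrho=r\}$ is therefore a cluster satisfying (A1) in both models.

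\emph{The exponents are bounded below.} Let $f_\pm(x)\ge\kappa$, so that $\chi_\pm(x)\ge c$. Fix $t\le r/8$. We find a closed $d_\M$-ball of radius $t$ that contains $x$ and on which $\chi_\pm\ge\chi_\pm(x)$. If $|\varrho(x)-r_\pm|\ge r/4$, center it at $x$. Otherwise, obtain its center by moving $x$ a distance $t$ along the radial geodesic, away from $\{\varrho=r_\pm\}$. Then $|\varrho-r_\pm|\ge|\varrho(x)-r_\pm|$ throughout the ball, as required.

On this ball $f_\pm\ge c$, and paths through its center give $d_{f_\pm}(x,\cdot)^\alpha\le Ct$. For a small fixed $t$, we get $g_x\ge\epsilon_0/2$ on a set of probability at least $ct^d$. Thus $I(f_\pm)\ge I_0$, with $I_0>0$ independent of $\delta$ and $\beta$.

\emph{The models are close.} Outside $\{|\varrho-r|\le3\delta\}$ we have $s_+=s_-$ and $f_\pm\ge f_*$. Hence $\int\min(dP_n^+,dP_n^-)\ge(1-C\delta)^n$. Choose $\delta$ with $1-C\delta\ge e^{-\epsilon}$ and apply \eqref{eq_two}.
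\end{proof}

\section{Proofs of Proposition~\ref{pr_smooth}, Theorem~\ref{th_vote} and Corollary~\ref{co_exact}}\label{sB}

\begin{proof}[Proof of Proposition~\ref{pr_smooth}]
Fix $\zeta\in(0,1/4)$. We may assume that $nb^d$ exceeds a large constant depending on $\zeta$, since the claim is trivial otherwise. For small $b$, uniformly over $\mathcal F$,
\[
\Big|\frac{f(u)}{f(v)}-1\Big|\le\zeta\quad\text{and}\quad d_\M(u,v)\le(1+\zeta)\|u-v\|\qquad\text{if }\|u-v\|\le2b,
\]
and $P_X\{B(u,b)\}/\{v_db^df(u)\}$ is within $\zeta/2$ of $1$.

Apply the binomial Chernoff bound conditionally on each $X_i$, and take a union bound over a $\zeta b/2$-net of $\M$. Outside an event of probability $C_\zeta n\exp(-c_\zeta nb^d)$, we then have $|\check f(X_i)/f(X_i)-1|\le\zeta$ for all $i$, and every point of $\M$ is within $\zeta b$ of a sample point. Assume that both statements hold.

Joining the consecutive vertices of any admissible discrete path by geodesics gives $d_f(x,X_i)^\alpha\le(1+C\zeta)\check d(x,X_i)^\alpha$.

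Conversely, take a path from $x$ to $X_i$ whose Fermat integral, including the factor $\mu$, is at most $d_f(x,X_i)^\alpha+\zeta$. Cut it into pieces of length $(1-2\zeta)b$, the last one possibly shorter. Move each interior cut point to a sample point within $\zeta b$. All resulting steps have length at most $b$. The last step costs at most $Cb$, and every other step costs at most $1+C\zeta$ times the integral over its piece.

As $d_f$ is bounded, $|\check d-d_f|^\alpha\le|\check d^\alpha-d_f^\alpha|\le C(\zeta+b)$. Choose $\zeta$, and then $b_\epsilon$, small enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th_vote}]
Let $x\in\T$ with $s(x)>\epsilon_0$; the other sign is symmetric. By (A2), $s\ge g_x$ wherever $g_x>0$. Hence
\[
E\big[e^{-(2Y-1)\artanh g_x(X)}\,\big|\,X\big]=\frac{1-s(X)g_x(X)}{\sqrt{1-g_x(X)^2}}\le\sqrt{1-g_x(X)^2}.
\]
The oracle vote $V=\sum_{i\le n_\ell}(2Y_i-1)\artanh g_x(X_i)$ therefore has $Ee^{-V}\le e^{-I(f)n_\ell}$. By Markov's inequality,
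\[
P_n(V\le\epsilon n_\ell)\le\exp[-\{I(f)-\epsilon\}n_\ell],\qquad\epsilon\ge0 .
\]
Taking $\epsilon=0$ and integrating in \eqref{eq_risk} proves the oracle bound.

The map $t\mapsto\artanh\{(\epsilon_0-2Lt)_+\}$ is Lipschitz. By Proposition~\ref{pr_smooth}, the vote of $\check h$ thus differs from $V$ by at most $\epsilon n_\ell$, outside an event of probability $C_\epsilon n\exp(-c_\epsilon nb^d)$. Outside this event, an error at $x$ implies $V\le\epsilon n_\ell$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co_exact}]
Let $n_u/n_\ell\to\infty$. Then $b\to0$, and $nb^d=\sqrt{nn_\ell}$ dominates both $n_\ell$ and $\log n$. So Theorem~\ref{th_vote} gives $\limsup n_\ell^{-1}\log\Ex_f(\check h)\le-I(f)$. This is sufficiency in (ii), and with Theorem~\ref{th_low} it gives (i).

If $n\le\tau n_\ell$ along a subsequence, apply Theorem~\ref{th_wall} with $\epsilon=I_0/(2\tau)$. For any sequence of classifiers, one of $f_\pm$ then has $\limsup n_\ell^{-1}\log\Ex_f(\hat h)\ge-I_0/2>-I(f)$.
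\end{proof}

\section{Proof of Proposition~\ref{pr_loc}}\label{sC}
In Lemmas~\ref{le_low} and~\ref{le_pp} we allow $S$ to be computed from any number $n'\in[n/4,n]$ of independent sample points, with $N=n^{1/d}$ unchanged.

\begin{lem}\label{le_low}
There is a constant $\theta>1$ with the following property. For measurable $A\subset\M$ and $t>0$, with probability at least $1-2enP_X(A)e^{-t}$, every sample point $u\in A$ and every $z\in\M$ satisfy $\theta S(u,z)\ge N\|u-z\|-t$.
\end{lem}
\begin{proof}
Let $F(a)=\exp(a-\theta a^\alpha)$. For $a\ge0$ we have $F(a)\le\exp\{1-(\theta-1)a^\alpha\}\le e$. By (G1), $nP(N\|X-u\|\le a)\le Ca^d$ for all $u\in\M$. Hence, for a large constant $\theta$,
\[
nEF(N\|X-u\|)\le C(\theta-1)^{-d/\alpha}\le1/2 .
\]
Let $Z$ be the sum of $\prod_{j=1}^mF(N\|X_{i_j}-X_{i_{j-1}}\|)$ over all $m\ge0$ and all distinct $i_0,\dots,i_m$ with $X_{i_0}\in A$. Integrating out the points from last to first gives $EZ\le2nP_X(A)$.

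Take an optimal path from $u$ to $z$ without repeated vertices. Its length is at least $\|u-z\|$, and its last edge contributes a factor at most $e$. So $\exp\{N\|u-z\|-\theta S(u,z)\}\le eZ$, and Markov's inequality finishes the proof.
\end{proof}

\emph{Local coordinates.} Fix $x$ and let $\Phi(v)=\phi(v/N)$, with $\phi$ from (G3). Then
\[
\|v-v'\|\le N\|\Phi(v)-\Phi(v')\|\le2\|v-v'\| .
\]
For a unit vector $e$, the function $a(t)=N\|\Phi(v+te)-\Phi(v)\|$ satisfies $aa'\ge15t/16$ and $a\le\sqrt{17}\,t/4$. Hence
\begin{equation}\label{eq_mono}
a'(t)\ge1/2\qquad\text{for }t>0 .
\end{equation}

Extend the sample to an infinite independent sequence, and keep its first $K$ terms, where $K$ is an independent Poisson variable of mean $n/8$. This is a Poisson process of intensity $nf/8$. The Jacobian of $\phi$ is at least $1$. So we can thin this process, pull it back by $\Phi$, and extend it independently outside the chart, to obtain a homogeneous Poisson process $\Pi$ on $\mathbb{R}^d$ of intensity $\nu=f_{\min}/8$. On the event $\Omega=\{K\le n/4\}$, every point of $\Pi$ in the domain of $\Phi$ is mapped to a sample point. Moreover $P(\Omega^c)\le e^{-cn}$.

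For a box $H\subset\mathbb{R}^d$, define
\[
\Delta(H)=\sup_{v,v'\in H}\ \min\sum_j(2\|p_j-p_{j-1}\|)^\alpha,
\]
where the minimum is over paths from $v$ to $v'$ with interior vertices in $\Pi\cap H$. If $H$ lies in the domain of $\Phi$, then on $\Omega$ we have $S(\Phi v,\Phi v')\le\Delta(H)$ for all $v,v'\in H$. The next two lemmas adapt the upper tail estimate of \citet{HN}.

\begin{lem}\label{le_row}
There is a constant $K_0$ with the following property. Let $H$ be congruent to $[0,\Lambda]\times[0,w]^{d-1}$, with integers $1\le w\le\Lambda$, and let $t\ge\max(\Lambda,w^\alpha)$. Then
\[
P\{\Delta(H)>K_0t\}\le(\Lambda+1)\exp\{-\nu\min(t,w^d)/2\}.
\]
\end{lem}
\begin{proof}
Put $\tau_0=0$. Let $V_j$ be the least positive integer $a$ such that $(\tau_{j-1},\tau_{j-1}+a]\times[0,a]^{d-1}$ contains a point $p_j$ of $\Pi$, and put $\tau_j=\tau_{j-1}+V_j$. The first $j$ steps inspect $\Pi$ only where the first coordinate is at most $\tau_j$. So the $V_j$ are independent, with $P(V_j>a)=e^{-\nu a^d}$.

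With probability at least $1-\Lambda e^{-\nu w^d}$, all of $V_1,\dots,V_\Lambda$ are at most $w$. In that case the points $p_j$ with $\tau_j\le\Lambda$ lie in $H$, and every point of $H$ is within $2\sqrt d\,w$ of one of them. Also $\|p_{j+1}-p_j\|\le\sqrt d(V_j+V_{j+1})$. Hence $\Delta(H)\le C(w^\alpha+\sum_{j\le\Lambda}V_j^\alpha)$.

Let $\vartheta=(\nu/2)\min(1,w^{d-\alpha})$, so that $\vartheta V_1^\alpha\le\nu V_1^d/2$ when $V_1\le w$. With $C_1=E(V_1^\alpha e^{\nu V_1^d/2})<\infty$, the inequality $e^y\le1+ye^y$ gives
\[
E\big(e^{\vartheta V_1^\alpha}\one\{V_1\le w\}\big)\le1+C_1\vartheta .
\]
Since $\Lambda\le t$, Markov's inequality yields
\[
P\Big\{\sum_{j\le\Lambda}V_j^\alpha>(C_1+1)t,\ \max_{j\le\Lambda}V_j\le w\Big\}\le e^{-\vartheta t}.
\]
Finally, $\vartheta t\ge\nu\min(t,w^d)/2$ because $t\ge w^\alpha$.
\end{proof}

\begin{lem}\label{le_pp}
If $1\le R\le r_\M N$, $N\|x-z\|\le R$ and $t\ge R$, then
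\[
P\{S(x,z)>2K_0t\}\le C\exp\{-c\min(R,t^{d/\alpha})\}.
\]
\end{lem}
\begin{proof}
Take $\Lambda=\lceil R\rceil$ and $w=\lfloor\min(R^{1/d},t^{1/\alpha})\rfloor$. Place $H$ with a corner at $0$ and with $\Phi^{-1}z$ on a long edge through that corner. Then $H$ lies in the domain of $\Phi$. Apply Lemma~\ref{le_row} with $2t$ in place of $t$, and add $P(\Omega^c)\le e^{-cR}$. The factor $\Lambda+1$ is absorbed because $\min(R,t^{d/\alpha})\ge R^{\min(1,d/\alpha)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr_loc}]
Let $R=rN$, and let $S^*$ be the infimum in the statement. By enlarging $C$, we may assume that $R$ exceeds any given constant. Put
\[
\delta=\min\Big\{\frac1{32\sqrt d},\frac1{16dK_0\theta}\Big\},\quad w=\lfloor R^{1/(2\alpha d)}\rfloor,\quad q=\lfloor\delta R/w\rfloor,\quad m=\lceil R/w^2\rceil .
\]
For large $R$ we have $d^2m<q$.

The \emph{cells} are the cubes $w(i+[-1/2,1/2)^d)$ with $i\in\mathbb{Z}^d$ and $\|i\|_\infty\le q$. They lie within $R/16$ of the origin, so $\Phi$ maps them into $B(x,r/8)$. A \emph{row in direction $j$} is the union of the $2q+1$ cells obtained by fixing all coordinates of $i$ except the $j$th. A row $H$ is \emph{good} if each of its cells contains at least $\nu w^d/2$ points of $\Pi$ and $\Delta(H)\le3K_0\delta R$.

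\emph{Step 1: few rows are bad.} By the Poisson Chernoff bound and Lemma~\ref{le_row} with $t=3\delta R$, a row is bad with probability at most
\[
Re^{-\nu w^d/8}+(R+1)e^{-\nu w^d/2}\le R^{-d}e^{-\nu w^d/10}.
\]
There are at most $R^d$ rows in a given direction. They are disjoint, hence independent. So the probability that at least $m$ of them are bad is at most $e^{-\nu mw^d/10}\le e^{-\nu R/10}$, where we used $d\ge2$.

Apply also Lemma~\ref{le_low} with $A=B(x,r/2)$ and $t=R/4$, noting that $nP_X(A)\le CR^d$. With probability at least $1-Ce^{-cR}$, the event $\Omega$ holds, there are at most $dm$ bad rows, and
\begin{equation}\label{eq_ann}
S(v,z)\ge R/(4\theta)\quad\text{for all sample points }v\in B(x,r/2)\text{ and all }z\text{ with }\|z-x\|\ge r .
\end{equation}
The rest of the proof is deterministic.

\emph{Step 2: a shell of good cells.} Each bad row has $d-1$ fixed coordinates. Since $d^2m<q$, some $j_0\in\{1,\dots,q\}$ differs from the absolute values of all of them. Let $\Sigma$ be the union of the cells with $\|i\|_\infty=j_0$, and let $\Sigma^-$ be the union of those with $\|i\|_\infty<j_0$. A cell of $\Sigma$ has a coordinate equal to $\pm j_0$, so its row in any other direction is good. In particular, it contains a point of $\Pi$.

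\emph{Step 3: the shell is reached early.} We show that some $y\in\Phi(\Pi\cap\Sigma)$ satisfies
\begin{equation}\label{eq_early}
S(x,y)\le S^*-R/(5\theta).
\end{equation}
There are finitely many such $y$. It therefore suffices to find, for each $z$ with $\|z-x\|\ge r$, one with $S(x,y)\le S(x,z)-R/(5\theta)$. Take an optimal path from $x$ to $z$. Let $v$ be its first vertex outside $\Phi(\Sigma^-)$, and let $u$ be the preceding vertex.

Suppose first that $\|v-x\|>r/2$. Then $\|v-u\|\ge3r/8$, while $\|y-u\|\le r/4$ for any $y\in\Phi(\Pi\cap\Sigma)$. Following the path to $u$ and then stepping to $y$ gives
\[
S(x,y)\le S(x,z)-\{(3/8)^\alpha-(1/4)^\alpha\}R^\alpha,
\]
which suffices for large $R$.

Suppose now that $\|v-x\|\le r/2$. Then $v$ is a sample point, and by \eqref{eq_ann} the path up to $v$ costs at most $S(x,z)-R/(4\theta)$. The segment from $\Phi^{-1}u$ to $\Phi^{-1}v$ meets $\Sigma$ at some point $p$. Let $y$ be the image of a point of $\Pi$ in the cell of $p$, so that $N\|y-\Phi(p)\|\le2\sqrt d\,w$.
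\begin{itemize}
\item If $\|p-\Phi^{-1}v\|\ge4\sqrt d\,w$, then \eqref{eq_mono} gives $N\|\Phi(p)-u\|\le N\|v-u\|-2\sqrt d\,w$. Hence $\|y-u\|\le\|v-u\|$, and we step from $u$ to $y$ instead of $v$.
\item Otherwise $N\|y-v\|\le10\sqrt d\,w$, and we step from $v$ to $y$.
\end{itemize}
Either way, $S(x,y)\le S(x,z)-R/(4\theta)+(10\sqrt d\,w)^\alpha$. As $w^\alpha=o(R)$, this proves \eqref{eq_early}.

\emph{Step 4: spreading from the shell.} The cell of $y$ lies in a good row, say in direction $1$. Join this cell to any target cell by correcting the coordinates $1,\dots,d$ in turn. The route uses $d$ rows, the first of which is good, and consecutive rows share a cell.

A row in a direction $j\ge2$ determines the first coordinate of every target whose route uses it. So it serves at most $(2q+1)^{d-1}$ targets. There are at most $dm<q$ bad rows, so at least half of the routes use only good rows.

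Concatenate along such a route, through points of $\Pi$ in the shared cells. Every point $p$ of $\Pi$ in the target cell then satisfies
\[
S(x,\Phi p)\le S(x,y)+3dK_0\delta R\le S(x,y)+3R/(16\theta)<S^* .
\]
The number of these points is at least $\nu\{(2q+1)w\}^d/4\ge\nu\delta^dr^dn/4$.
\end{proof}

\section{Proof of Theorem~\ref{th_knn}}\label{sD}
Fix $x\in\T$ with $s(x)>\epsilon_0$; the other sign is symmetric. By \eqref{eq_risk}, it suffices to bound $P_n\{\hk(x)=0\}$. By (A2), there is a constant $r_1\le r_\M$ such that $s\ge\epsilon_0/2$ on $B(x,r_1)$. Put $\rho_0=c_0r_1^d/2$.

\emph{The complete graph.} The function $S$ is symmetric in the sample. Given its size, the index set in Proposition~\ref{pr_loc} is therefore a uniformly random subset of $\{1,\dots,n\}$. The number of labeled indices in it is hypergeometric, so it obeys the binomial Chernoff bound \citep[Theorem~4]{Ho}. Thus, with probability at least $1-Ce^{-crN}-e^{-c_0r^dn_\ell/8}$,
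\begin{equation}\label{eq_lab}
\#\Big\{i\le n_\ell:S(x,X_i)<\inf_{\|z-x\|\ge r}S(x,z)\Big\}\ge c_0r^dn_\ell/2 .
\end{equation}
With $r=r_1$, this implies that all $k$ neighbors lie in $B(x,r_1)$.

Next we bound the total weight from below. Let $\sigma<\infty$, put $r_2=r_1\bar\sigma^\alpha$, and fix $z$ with $\|z-x\|=r_2$. We may assume $r_2N\ge1$, since the theorem is trivial otherwise. Lemma~\ref{le_pp} with $R=r_2N$ and $t=\sigma^\alpha N$ gives $\hat d(x,z)\le(2K_0)^{1/\alpha}\sigma$, except with probability
\[
C\exp\{-c\min(\bar\sigma^\alpha N,\sigma^dn^{1/\alpha})\}.
\]
By \eqref{eq_lab} with $r=r_2$, at least $\rho_0\bar\sigma^{\alpha d}n_\ell$ labeled points are $\hat d$-closer to $x$ than $z$ is. On these events,
\[
W:=\sum_{i\le k}W_i\ge c\min(k,\bar\sigma^{\alpha d}n_\ell).
\]
If $\sigma=\infty$, this inequality holds trivially.

Condition on covariates for which all these events hold. The vote has mean at least $\epsilon_0W/2$, and $\sum_iW_i^2\le W$. By Hoeffding's inequality, it is nonpositive with probability at most $\exp(-\epsilon_0^2W/8)$. Adding the exceptional probabilities proves the bound.

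\emph{Sparse graphs.} We show that, except with probability $Ce^{-cN}$, all optimal paths from $x$ to sample points use only edges of the graph. The argument follows \citet{GJS} and \citet{LMM}.

Choose $\zeta\in(0,1/4)$ with $2(1/2+2\zeta)^\alpha<1$. By (G2), there is $a_0\in(0,1]$ such that, if $a=\|u-v\|\le a_0$, the geodesic midpoint $p$ of $u$ and $v$ is within $(1/2+\zeta)a$ of both. A sample point in $B(p,\zeta a)$ then gives a detour strictly cheaper than the edge $(u,v)$. Also $B(p,\zeta a)\subset B(u,a)$, and $P_X\{B(p,\zeta a)\}\ge cP_X\{B(u,a)\}$.

Let $v$ be a sample point that is not among the $k_G$ nearest to $u$. Then at least $k_G$ other sample points lie in $B(u,a)$. Condition on $u$, $v$ and the indices of these points. They all miss $B(p,\zeta a)$ with probability at most $(1-c)^{k_G}$. A union bound over $n^2$ pairs shows that a missing edge of length at most $a_0$ is used with probability at most $n^2e^{-ck_G}\le Ce^{-c'N}$.

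For longer edges, fix a small constant $\epsilon>0$. With probability at least $1-Ce^{-cn}$, the sample is $\epsilon$-dense in $\M$. Any two points can then be joined by $C/\epsilon$ steps of length at most $3\epsilon$. The sum of the $\alpha$th powers of these lengths is at most $C\epsilon^{\alpha-1}<a_0^\alpha$. So no optimal path has an edge longer than $a_0$. \qed

\section{Proof of Theorem~\ref{th_knnlow}}\label{sE}
Constants may now depend on the distribution. By \eqref{eq_risk}, it suffices to bound $\pi(x)=P_n\{\hk(x)\ne h^*(x)\}$ from below, uniformly over $x\in\T$. We treat $s(x)>0$; the other sign is symmetric. We prove one bound for each term of the minimum.

\emph{Wrong labels.} The continuous function $\eta$ is bounded away from $0$ and $1$. So all $k$ neighbors have label $0$ with probability at least $e^{-Ck}$, and
\begin{equation}\label{eq_k}
\pi(x)\ge e^{-Ck}.
\end{equation}

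\emph{One isolated neighbor.} Let $\sigma<\infty$ and $r=1/N+\sigma N^{1/\alpha-1}\log(2k)$. Then $nr^d\le C\{1+\sigma^dn^{1/\alpha}\log^d(2k)\}$, so it suffices to show that $\pi(x)\ge cn^{-1}\exp(-Cnr^d)$. If $P_X\{B(x,2r)\}>1/2$, then $nr^d\ge ck$, and this follows from \eqref{eq_k}.

Otherwise, with probability at least $cn^{-1}\exp(-Cnr^d)$, we have $X_1\in B(x,1/N)$ and $Y_1=0$, and no other sample point lies in $B(x,2r)$. Then $\hat d(x,X_1)\le N^{-1/\alpha}$. A path from $x$ to any other sample point has an edge of length at least $r$, so that point has $\hat d\ge N^{-1/\alpha}+\sigma\log(2k)$. Hence $X_1$ outweighs all other neighbors together, and the classifier errs.

\emph{A shortcut.} Choose $z_0\in\M$, $r_0>0$ and $\beta\in(0,1)$ with $s\le-\beta$ on $B(z_0,2r_0)$. Let $U=\{d_\M(z_0,\cdot)\le r_0\}$, and require $\rho_1\le P_X(U)/5$. Put
\[
\delta=c_1\xi^\alpha,\qquad M=\delta^{-1/(\alpha-1)}.
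\]
The small constant $c_1\le1/2$ is chosen last. Until then, no other constant depends on it.

Cover $U$ by balls $B(z_j,\delta)$ with centers $z_1,\dots,z_J\in U$, where $J\le C\delta^{-d}$. Draw minimizing geodesics from $z_0$ to $x$ and from $z_0$ to each $z_j$. On each geodesic, place marks at spacing $1/(MN)$, starting at $z_0$. Let $B_1,\dots,B_m$ be the balls of radius $1/(MN)$ around the marks. Then $m\le CJMN\le\delta^{-C}N$, and by (G2) each ball meets at most $CJ$ of the balls.

Let $C_2$ be a large constant. If $k\le\delta^{-C_2}N$, then \eqref{eq_k} already gives the required bound. Otherwise $\delta^{-C_2}N<k\le N^d$. For $C_2$ large enough, this implies
\begin{equation}\label{eq_red}
m\le\delta k,\qquad k\ge N\ge\delta^{-2}.
\end{equation}
In particular, $k$ and $\delta N\ge\sqrt N$ are as large as we wish when $c_1$ is small.

Define a new law $Q$ for the data. Choose distinct indices $i_1,\dots,i_m$ uniformly from $\{1,\dots,n\}$, and draw $X_{i_j}$ from $P_X(\cdot\mid B_j)$. Call these points \emph{planted}. Draw the other covariates from $P_X$, and draw the labels from $\eta$ as usual. Let $Z_j$ be the number of sample points in $B_j$. Since $m\le n/2$,
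\[
\frac{dQ}{dP_n}=\frac{(n-m)!}{n!}\sum_{\text{distinct }i_1,\dots,i_m}\ \prod_{j=1}^m\frac{\one\{X_{i_j}\in B_j\}}{P_X(B_j)}\le\prod_{j=1}^m\frac{2Z_j}{nP_X(B_j)} .
\]
We have $E_QZ_j\le nP_X(B_j)+CJ$ and $nP_X(B_j)\ge cM^{-d}$. By Jensen's inequality,
\[
\mathrm{KL}(Q\,\|\,P_n)\le m\log(CJM^d)\le\delta^{-C}N .
\]
For every event $A$, data processing gives $\mathrm{KL}(Q\,\|\,P_n)\ge Q(A)\log\{1/P_n(A)\}-\log2$. It therefore remains to prove that $Q\{\hk(x)=0\}\ge1/2$.

Condition on the planted indices and positions. Let $y_j$ be the last planted point on the geodesic to $z_j$. The planted points join $x$ to $y_j$ in at most $CMN$ steps of length at most $3/(MN)$. Hence
\[
S(x,y_j)\le CM^{1-\alpha}N=C\delta N .
\]
Every point of $U$ is within $2\delta$ of some $y_j$. For a suitable constant $C_3$ and all small $c_1$, each of the following events has probability at least $0.9$.
\begin{itemize}
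\item[(a)] At least $n_\ell P_X(U)/3$ unplanted labeled points lie in $U$. This follows from $m\le n_\ell/2$ and Chebyshev's inequality.
\item[(b)] At most $n_\ell P_X(U)/10$ of them have $S(x,\cdot)>C_3\delta N$. Indeed, condition on the position of one such point in $U$. Apply Lemma~\ref{le_pp} between it and a nearest $y_j$, using the other $n-m-1\ge n/4$ unplanted points and $R=t=2\delta N$. The point violates the bound with probability at most $1/100$. Now use Markov's inequality.
\item[(c)] The conclusion of Lemma~\ref{le_low} holds for the unplanted sample, with $A=\M$ and $t=\delta N$. This fails with probability at most $2eN^de^{-\sqrt N}$.
\item[(d)] At most $C\delta^{d-1}n_\ell$ unplanted labeled points lie within $C_4\delta$ of the geodesic from $z_0$ to $x$, where $C_4=\theta C_3+2$. This tube is covered by $C/\delta$ balls of radius $C\delta$, so Markov's inequality applies.
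\end{itemize}

Suppose that all four events hold. By (a), (b) and $k\le n_\ell P_X(U)/5$, all $k$ neighbors satisfy $S(x,\cdot)\le C_3\delta N$. Their weights are at least $\exp\{-(C_3c_1)^{1/\alpha}\}\ge1/2$.

Consider an optimal path from $x$ to an unplanted neighbor, and its last vertex that is planted or equal to $x$. The rest of the path uses only unplanted points. By (c), the neighbor is within $(\theta C_3+1)\delta$ of that vertex. So every neighbor, planted or not, is within $C_4\delta$ of one of the geodesics.

The geodesics to the $z_j$ lie in $U$, and $C_4\delta\le r_0$ for small $c_1$. By (d), \eqref{eq_red} and $\delta^{d-1}\le c_1k/n_\ell$, the number of neighbors outside $B(z_0,2r_0)$ is at most
\[
m+C\delta^{d-1}n_\ell\le Cc_1k\le\beta k/8 .
\]
The conditional mean of the vote is therefore at most $-(\beta/2)(7k/8)+\beta k/8\le-\beta k/4$. By Hoeffding's inequality, the vote is negative with probability at least $1-e^{-\beta^2k/32}\ge0.9$.

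Thus $Q\{\hk(x)=0\}\ge0.6\times0.9>1/2$. Fixing $c_1$ now gives $\pi(x)\ge c\exp(-C\xi^{-C}N)$. \qed

\end{document}
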